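\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{tikz}
\usetikzlibrary{arrows,automata,shapes}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}

\newcommand{\start}{{\rm start}}
\newcommand{\pos}[1]{[#1]_+}

\begin{document}
\title{Growth rates of memory in finite-horizon Markov decision processes
and simple stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a Markov decision process (MDP) or a simple stochastic game (SSG) in which a
target must be reached within $T$ moves. Chatterjee and Ibsen-Jensen showed that
$O(\log\epsilon^{-1})$ memory states suffice for $\epsilon$-optimal play, and gave
an MDP that needs this many, and about $T$ for optimal play. We ask how far these
bounds can be improved for an individual game, with deterministic strategies.

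For MDPs we prove a gap theorem, under the assumption that chance can return the
play to the start state in a fixed number of moves. Either a bounded counter is
optimal for every horizon, or all optimal strategies need $\Omega(T)$ memory
states for infinitely many $T$. In the second case $\Omega(\log\epsilon^{-1})$
states are needed along a sequence $\epsilon\to0$. We give examples showing that
neither the assumption nor the words ``infinitely many'' can be dropped.

For SSGs there is no gap. Every efficiently computable nondecreasing function
with $f(T)\leq T$ and $f(2T)=O(f(T))$ is, up to constant factors, the memory
requirement of some fixed game. Moreover, there is a game in which general
strategies need $T^{\alpha+o(1)}$ states and counter-based strategies need
$T^{\beta+o(1)}$ states if and only if $\alpha$ and $\beta$ are limit-computable
reals with $0\leq\alpha\leq\beta\leq1$.
\end{abstract}

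\section{Introduction}

\smallskip\noindent{\bf Markov decision processes and simple stochastic games.}
In a \emph{simple stochastic game (SSG)}~\cite{Condon92} a pebble is moved on a
finite graph by two players and by fair coin tosses. Player~1 wants the pebble to
reach a terminal state and Player~2 wants to prevent this. If Player~2 owns no
state, the game is a \emph{Markov decision process (MDP)}~\cite{Puterman}.

\smallskip\noindent{\bf Memory for a finite horizon.}
Suppose that only $T$ moves are allowed. Backward induction gives an optimal
strategy that counts the moves, and so uses $T$ memory states. Chatterjee and
Ibsen-Jensen~\cite{CI} studied such \emph{counter-based} strategies. They proved
that in a game with $n$ states a counter of $\log\log\epsilon^{-1}+n+1$ bits is
enough for $\epsilon$-optimality. They also gave a small MDP in which every kind
of memory needs $\log\log\epsilon^{-1}-O(1)$ bits, and in which optimal play needs
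$T-O(1)$ memory states. These are worst-case results. They do not say which games
are as hard as that MDP, or whether the memory requirement of a game can be
unbounded and yet much smaller.

Later work has settled the complexity of computing an optimal move~\cite{BKNPS}
and has compared stationary strategies on long horizons~\cite{AFPS}. The growth of
memory with time has been studied for mean-payoff games with simultaneous
moves~\cite{HIN}. The result closest to our question that we know is from automata
theory. Karp~\cite{Karp} (see also~\cite{SB}) proved that a language is either
regular or, for infinitely many $T$, needs $\Omega(T)$ automaton states to be
decided on the words of length at most $T$. His theorem does not apply to
strategies. A strategy is free to act as it likes when two moves are tied, and its
own choices determine which situations it has to handle.

\smallskip\noindent{\bf Our contribution.}
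For a fixed game, let $M(T)$ be the least number of memory states of a
deterministic optimal strategy of Player~1 for horizon $T$. Let $C(T)$ be the same
number for counter-based strategies. Call a game \emph{$\ell$-returning} if,
however it is played, the pebble is back on the start state after exactly $\ell$
moves with positive probability. The MDPs used for the two memory lower bounds
in~\cite{CI} are $1$-returning.
\begin{enumerate}
\item \emph{A gap for MDPs.} In every $\ell$-returning MDP with $n$ states, either
$C$ is bounded or $M(T)>T/(3n\ell)$ for infinitely many $T$
(Theorem~\ref{thm:gap}). Hence for \emph{every} such MDP that needs unbounded
memory, the upper bound of~\cite{CI} is tight up to an additive constant along a
sequence $\epsilon\to0$. We also show that in each MDP, returning or not, $C$ is
bounded by a polynomial in $M$ (Theorem~\ref{thm:poly}).
\item \emph{Limits of the gap.} There is a non-returning MDP in which the largest
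memory requirement among the horizons up to $T$ is $\Theta(\log T)$
(Theorem~\ref{thm:log}). There is a $1$-returning MDP in which this quantity is
unbounded but is $O(\log T)$ for infinitely many $T$ (Theorem~\ref{thm:osc}).
\item \emph{No gap for games.} Let $f\leq g$ be efficiently computable and
nondecreasing, with $g(T)\leq T$, $f(2T)=O(f(T))$ and $g(2T)=O(g(T))$. There is a
$1$-returning SSG with $M=\Theta(f)$ and $C=\Theta(g)$, in which Player~1 makes at
most one choice in each play (Theorem~\ref{thm:games}). The pairs of growth
exponents of $M$ and $C$ that occur in SSGs are exactly the limit-computable pairs
$0\leq\alpha\leq\beta\leq1$ (Theorem~\ref{thm:exp}).
\end{enumerate}
The gap theorem chains together solutions for successive horizons, as Karp's proof
does, but it compares payoffs rather than moves. The examples use two known tools.
One is the simulation of piecewise linear maps by value iteration, due to Balaji
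et al.~\cite{BKNPS}. The other is the simulation of stack machines by piecewise
linear maps~\cite{KCG,SS}. A description of growth exponents in terms of
computability was obtained for subshifts by Meyerovitch~\cite{Mey}.

\smallskip\noindent{\bf Organization of the paper.}
Section~\ref{sec:def} fixes the notation. Section~\ref{sec:gap} proves the bounds
that hold for MDPs in general. Section~\ref{sec:sim} develops the tools for the
examples. Section~\ref{sec:mdp} gives the two MDPs, and Section~\ref{sec:games}
treats games.

\section{Definitions}\label{sec:def}

Logarithms are to base $2$, and $\pos{a}=\max(a,0)$. Constants in asymptotic
notation may depend on the game.

\smallskip\noindent{\em Games.}
An SSG $G$ has $n$ states, each with two outgoing arcs, and a start state $s_0$.
The arc that the pebble follows is chosen by Player~1 at a \emph{max state}, by
Player~2 at a \emph{min state}, and uniformly at random at a \emph{coin toss
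state}. An MDP is an SSG without min states. A state \emph{waits for $s$} if it is
a coin toss state with both arcs leading to $s$. The terminal state $\bot$ is one
of the $n$ states and waits for itself. In the game $G^T$ the pebble is moved $T$
times, and Player~1 wins if it ends on $\bot$. (In~\cite{CI} the horizon is
shifted by one.) For $\ell\geq1$, the game is \emph{$\ell$-returning} if under all
strategies the pebble is on $s_0$ after exactly $\ell$ moves with positive
probability. This holds, for instance, if $s_0$ lies on a cycle of $\ell$ coin
toss states.

\smallskip\noindent{\em Values.}
Let $v_t(s)$ be the value of $G^t$ started at $s$, and put $v_t=0$ for $t<0$. Then
$v_t(\bot)=1$ for $t\geq0$. If $s\neq\bot$ has successors $s'$ and $s''$, then for
every integer $t$ the number $v_t(s)$ is the maximum, minimum or average of
$v_{t-1}(s')$ and $v_{t-1}(s'')$, according to the type of $s$. An arc from a max
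state $s$ to $s'$ is \emph{$t$-optimal} if $v_{t-1}(s')=v_t(s)$.

\smallskip\noindent{\em Strategies.}
As in~\cite{CI}, strategies are deterministic. A \emph{memory-based} strategy
$\sigma$ of Player~1 has a finite set of memory states, an initial memory $\mu_0$,
an update function $\sigma_u$ and an action function $\sigma_a$. Along a play
$s_0s_1\dots$ the memory is $\mu_i=\sigma_u(\mu_{i-1},s_i)$, and at a max state
$s_i$ the arc $\sigma_a(\mu_i,s_i)$ is chosen. The strategy is
\emph{counter-based} if $\sigma_u$ ignores its second argument. It is
\emph{$\epsilon$-optimal} for $G^T$ if it wins with probability at least
$v_T(s_0)-\epsilon$ against every strategy of Player~2, whose memory is not
restricted. It is \emph{optimal} if this holds with $\epsilon=0$.

We use the following standard fact. In an MDP, a strategy is optimal if and only
if every arc that it chooses with positive probability, when $t\geq1$ moves remain,
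is $t$-optimal. Indeed, its loss is the expected sum of the nonnegative numbers
$v_t(s)-v_{t-1}(s')$ over its choices.

\smallskip\noindent{\em Rules and schedules.}
A \emph{rule} selects one arc at each max state. Suppose that Player~1 uses the
rule $e_i$ after $i$ moves, and that $e_{i+p}=e_i$ for $i\geq N$. This is a
counter-based strategy with $N+p$ memory states. A \emph{schedule of period $p$} is
a sequence of rules $(d_t)_{t\geq1}$ with $d_{t+p}=d_t$, where $d_t$ is used when
$t$ moves \emph{remain}. For each horizon, a schedule of period $p$ gives a
counter-based strategy with $p$ memory states. In an MDP, the \emph{payoff} $u_t$
of a schedule is its probability of winning $G^t$.

\smallskip\noindent{\em Memory requirements.}
For $T\geq1$, let $M_G(T)$ and $C_G(T)$ be the least numbers of memory states of an
optimal memory-based and an optimal counter-based strategy for $G^T$. Then
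$1\leq M_G(T)\leq C_G(T)\leq T$. Let $M^*_G(T)=\max_{t\leq T}M_G(t)$. Let
$M^\epsilon_G$ be the least $m$ such that every $G^T$ has an $\epsilon$-optimal
strategy with $m$ memory states. Define $C^*_G$ and $C^\epsilon_G$ likewise. We
count memory states, whereas the memory size in~\cite{CI} is the logarithm of this
number. The next lemma lets us work with optimal strategies only.

\begin{lemma}\label{lem:eps}
For every SSG $G$ there is an integer $c$ such that, for all integers $k\geq2$ and
$\epsilon=2^{-k}$, we have $M^*_G(k-1)\leq M_G^\epsilon\leq M^*_G(ck)$. The same
holds for $C$.
\end{lemma}
\begin{proof}
The value of $G^T$ and the probability guaranteed by a deterministic strategy are
integer multiples of $2^{-T}$. So for $T<k$ every $\epsilon$-optimal strategy is
optimal. For the other inequality we use a fact from the proof of Theorem~1
in~\cite{CI}, which rests on~\cite{IJM}: there is a $c$, depending only on $G$,
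such that a strategy with one memory state is $\epsilon$-optimal for $G^T$ whenever
$T\geq c\log\epsilon^{-1}$.
\end{proof}

\section{Bounds on the memory of optimal strategies in MDPs}\label{sec:gap}

In this section $G$ is an MDP with $n$ states. We first show how to turn a cycle in
the memory of an optimal strategy into periodic rules. This gives an upper bound on
counters. We then combine it with linear algebra to obtain the lower bound.

Let $\sigma$ be a memory-based strategy, which we allow to run for any number of
moves. A \emph{node} is a pair of a state and a memory, so that $\sigma$ defines a
Markov chain on nodes. Let $Z_i$ be the set of nodes that have positive probability
after $i$ moves. For a set $X$ of nodes, let $S(X)$ be the set of their states, and
let $X_i$ be the set of nodes reachable from $X$ in exactly $i$ moves.

\begin{lemma}\label{lem:extract}
Let $\sigma$ be optimal for $G^T$. Let $a\geq0$ and $p\geq1$, and let $X$ be a
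nonempty set with $X\subseteq Z_{a+jp}$ for all $j\geq0$. Then there are rules
$e_i$ and sets of states $R_i$, for $i\geq a$, such that
\begin{itemize}
\item[(a)] $e_{i+p}=e_i$ for $i\geq a+(n-1)p$;
\item[(b)] $R_{a+i}\supseteq S(X_{i\bmod p})$ for $i\geq0$;
\item[(c)] for $a\leq i\leq T$ and $s\in R_i$, using $e_i,\dots,e_{T-1}$ from $s$
wins with probability $v_{T-i}(s)$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $Y_i=X_i\cup X_{i-p}\cup\dots\cup X_{i\bmod p}$. Then $Y_i\subseteq Y_{i+p}$,
and the successors of the nodes of $Y_i$ lie in $Y_{i+1}$. The assumption on $X$
gives $Y_i\subseteq Z_{a+i}$. The sets
$S(Y_0)\subseteq S(Y_p)\subseteq\dots\subseteq S(Y_{np})$ are nonempty, so
$S(Y_{kp})=S(Y_{(k+1)p})$ for some $k\leq n-1$.

Put $\iota(i)=i$ for $i<kp$ and $\iota(i)=kp+(i\bmod p)$ otherwise. Let
$R_{a+i}=S(Y_{\iota(i)})$. For each max state $s\in R_{a+i}$, pick a node
$(s,\mu)\in Y_{\iota(i)}$ and let $e_{a+i}$ select $\sigma_a(\mu,s)$. At other max
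states select any arc. We make these choices depend only on $\iota(i)$. Then (a)
and (b) hold.

Under $e_{a+i}$, the successors of the states of $R_{a+i}$ lie in
$S(Y_{\iota(i)+1})$. By the choice of $k$ this set is $R_{a+i+1}$, so the play
stays within the sets $R_i$. Also $Y_{\iota(i)}\subseteq Y_i\subseteq Z_{a+i}$.
Thus every arc selected by $e_{a+i}$ in $R_{a+i}$ is chosen by $\sigma$ with
positive probability after $a+i$ moves. If $a+i<T$, it is therefore
$(T-a-i)$-optimal. This gives (c).
\end{proof}

\begin{theorem}\label{thm:poly}{\em (Upper bound)}
For every MDP $G$ with $n$ states and every $T\geq1$, we have
$C_G(T)\leq(n+1)(nM_G(T))^n$.
\end{theorem}
\begin{proof}
Let $\sigma$ be optimal with $m=M_G(T)$ memory states, and let $a=nm$. We may
assume that $T>a$. For each $s\in S(Z_a)$ pick a node of $Z_a$ with state $s$, and
a path of $a$ moves to it. This path repeats a node, so it contains a cycle of some
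length $p_s\leq nm$. Let $X$ consist of the picked nodes and let
$p=\prod_sp_s\leq(nm)^n$. Repeating the cycles shows that $X\subseteq Z_{a+jp}$ for
all $j$, so Lemma~\ref{lem:extract} gives rules $e_i$ for $i\geq a$.

For $i<a$, let $e_i$ select at each max state of $S(Z_i)$ the arc that $\sigma$
chooses at some node of $Z_i$ with that state. These arcs are $(T-i)$-optimal, and
after $a$ moves the pebble is in $S(Z_a)=S(X)\subseteq R_a$. So the rules $e_i$
form an optimal strategy. By (a) it needs at most $a+np\leq(n+1)(nm)^n$ memory
states.
\end{proof}

In a returning MDP, a strategy for one horizon must also solve many shorter
horizons. This yields a single schedule that is optimal for most of them.

\begin{lemma}\label{lem:schedule}
Let $G$ be $\ell$-returning and let $m=M_G(T)$. There is a schedule of period
$p\leq\ell m$, with $\ell\mid p$, whose payoffs satisfy $u_t=v_t(s_0)$ for all
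$t\equiv T\pmod\ell$ with $0\leq t\leq T-n\ell m$.
\end{lemma}
\begin{proof}
Let $\sigma$ be optimal with $m$ memory states. Since $G$ is $\ell$-returning, every
node $(s_0,\mu)$ has a path of $\ell$ moves to some node $(s_0,\mu')$. Follow $m$
such paths in succession from the initial node. Some node $(s_0,\mu)$ then occurs
after both $a$ and $a+p$ moves, where $a$ and $p>0$ are multiples of $\ell$ and
$a+p\leq\ell m$. Apply Lemma~\ref{lem:extract} with $X=\{(s_0,\mu)\}$. We have
$s_0\in S(X_i)$ whenever $\ell\mid i$. By (b), $s_0\in R_i$ for every multiple
$i\geq a$ of $\ell$.

Let $d_t=e_i$ for any $i\geq a+(n-1)p$ with $i\equiv T-t\pmod p$. By (a) this
defines a schedule of period $p$. For $t$ as in the statement, $i=T-t$ is a multiple
of $\ell$, and $i\geq n\ell m\geq a+(n-1)p$. Hence $d_t,\dots,d_1$ are the rules
$e_i,\dots,e_{T-1}$, and (c) gives $u_t=v_t(s_0)$.
\end{proof}

Next we show that two schedules that are equally good for long enough are equally
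good forever, even if they choose quite different arcs.

\begin{lemma}\label{lem:agree}
Consider two schedules whose periods $p$ and $p'$ are multiples of $\ell$, and let
$0\leq r<\ell$. If their payoffs agree at the first $n(p+p')/\ell$ of the horizons
$r,r+\ell,r+2\ell,\dots$, then they agree at all of these horizons.
\end{lemma}
\begin{proof}
Let $Q_t$ be the $n\times n$ transition matrix of the rule $d_t$ of the first
schedule, and let $B=Q_p\cdots Q_1$. By periodicity, $u_{t+jp}$ is the
$(s_0,\bot)$ entry of $Q_t\cdots Q_1B^j$. Let $\sum_{j=0}^n\chi_jz^j$ be the
characteristic polynomial of $B$. The Cayley--Hamilton theorem gives
$\sum_j\chi_ju_{t+jp}=0$ for all $t\geq0$. So the sequence $(u_{r+i\ell})_{i\geq0}$
satisfies a monic linear recurrence of order $np/\ell$ with constant coefficients.
The same holds for the second schedule, with order $np'/\ell$. The difference of the
two sequences satisfies the product of the two recurrences, which is monic of order
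$n(p+p')/\ell$. Its initial terms vanish, so all its terms do.
\end{proof}

\begin{theorem}\label{thm:gap}{\em (Lower bound)}
Let $G$ be an $\ell$-returning MDP with $n$ states. Exactly one of the following
holds.
\begin{enumerate}
\item $C_G(T)$ is bounded, and hence so is $C_G^\epsilon$.
\item $M_G(T)>T/(3n\ell)$ for infinitely many $T$, and
$M^\epsilon_G>(\log\epsilon^{-1}-1)/(3n\ell)$ along a sequence $\epsilon\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The cases exclude each other, and the bound on $M_G^\epsilon$ follows from the bound
on $M_G(T)$ by Lemma~\ref{lem:eps}. So assume that $M_G(T)\leq T/(3n\ell)$ for all
$T\geq T_0$. We show that $C_G$ is bounded.

Fix a residue class modulo $\ell$; all horizons below are taken from it. For
$T\geq T_0$, let $u^T_t$ denote the payoffs of the schedule that
Lemma~\ref{lem:schedule} gives for $T$. Let $m=\max(M_G(T),M_G(T+\ell))$. The integer
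$3nm$ is at most $T/\ell+1$, and so at most $\lfloor T/\ell\rfloor+1$. We have
$u^T_t=v_t(s_0)=u^{T+\ell}_t$ for $0\leq t\leq T-n\ell m$. The number of these
horizons is
\[
\lfloor T/\ell\rfloor+1-nm\geq2nm .
\]
Both periods are at most $\ell m$. So Lemma~\ref{lem:agree} gives
$u^T_t=u^{T+\ell}_t$ for every $t$ in the class.

By induction, $u^T_t$ does not depend on $T\geq T_0$. For any given $t$, a large
enough $T$ has $t\leq2T/3\leq T-n\ell M_G(T)$, and then $u^T_t=v_t(s_0)$. Thus the
schedule for the first $T\geq T_0$ in the class is optimal for every horizon in the
class. There are only $\ell$ classes, so $C_G$ is bounded.
\end{proof}

\section{Encoding computations in the values of a game}\label{sec:sim}

Our examples need exact control over the times at which two moves are tied. We
therefore prove the simulations in the form that we use. The first is a variant of
the construction of Balaji et al.~\cite{BKNPS}. It represents a signed number by a
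pair of states, as was done for Markov chains in~\cite{AAOW}.

\smallskip\noindent{\em Networks.}
A \emph{network} consists of a rational $d\times d$ matrix $A$, a rational vector
$b$, and a set of \emph{rectified} coordinates. Let $\Phi$ apply $\pos{\cdot}$ to
the rectified coordinates of a vector and leave the others unchanged. The
\emph{orbit} of the network is given by $z_0=b$ and $z_{j+1}=A\Phi(z_j)$.

\smallskip\noindent{\em The game of a network.}
Write $A_{i0}=b_i$. Let $q\geq1$ be a common denominator of all $A_{ik}$. Choose
$h\geq1$ with $q\sum_{k=0}^d|A_{ik}|\leq2^h$ for all $i$, and put $\lambda=h+1$ and
$\gamma=q2^{-h}$. The game has a \emph{max version} and a \emph{min version}, with
the following states.
\begin{itemize}
\item The state $\top$ waits for itself. The state $0^+$ is $\bot$, and $0^-$ waits
for $\bot$.
\item For $1\leq i\leq d$, the state $r_i^+$ is the root of a complete binary tree of
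coin toss states, which is left after $h$ moves by one of $2^h$ arcs. For
$0\leq k\leq d$, we direct $q|A_{ik}|$ of these arcs to $k^+$ if $A_{ik}>0$, and to
$k^-$ if $A_{ik}<0$. The remaining arcs lead to $\top$. The state $r_i^-$ is the root
of a copy of this tree in which every $k^+$ is exchanged with $k^-$.
\item If $i$ is not rectified, then $i^+$ waits for $r_i^+$ and $i^-$ waits for
$r_i^-$.
\item Let $i$ be rectified. In the max version, $i^+$ is a max state with successors
$r_i^+$ and $r_i^-$, and $i^-$ waits for $r_i^-$. In the min version, $i^+$ waits for
$r_i^+$, and $i^-$ is a min state with successors $r_i^+$ and $r_i^-$.
\end{itemize}

\begin{lemma}\label{lem:network}
In both versions, for $1\leq i\leq d$, $j\geq0$ and $t=\lambda(j+1)$,
\[
v_{t-1}(r_i^+)-v_{t-1}(r_i^-)=\gamma^{j+1}z_j(i),\qquad
v_t(i^+)-v_t(i^-)=\gamma^{j+1}\Phi(z_j)(i).
\]
For all other integers $t$, both differences are $0$.
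\end{lemma}
\begin{proof}
Let $D_t(k)=v_t(k^+)-v_t(k^-)$. Then $D_t(0)$ is $1$ for $t=0$ and is $0$ otherwise,
and $D_t(i)=0$ for $i\geq1$ and $t\leq0$. The trees give
\[
v_{t-1}(r_i^+)-v_{t-1}(r_i^-)=\gamma\sum_{k=0}^dA_{ik}D_{t-\lambda}(k).
\]
If $i$ is not rectified, $D_t(i)$ equals this number. If $i$ is rectified, $D_t(i)$
is its positive part, because $\max(a,a')-a'=a-\min(a,a')=\pos{a-a'}$. The claim
follows by induction on $t$.
\end{proof}

\smallskip\noindent{\em Register machines.}
A \emph{register machine} has a finite control and finitely many registers, which
start at $0$ and must stay in $[0,1]$. Some registers are \emph{readable}. These must
stay in $[0,\frac13]\cup[\frac23,1]$, and their \emph{bit} is $0$ in the first
interval and $1$ in the second. The \emph{case} $\kappa$ of a step consists of the
control state and all the bits. The case determines the next control state. Each
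register $\xi$ is replaced by $\pos{F_{\kappa,\xi}}$, where $F_{\kappa,\xi}$ is a
rational affine function of the registers. We say that $\xi$ is \emph{cut off} in the
step if $F_{\kappa,\xi}<0$. The \emph{trace} of the machine lists, for each step, the
case and the registers cut off. Each control state has a label in $\{+,0,-\}$, and the
\emph{output} $w_j$ is the label after $j$ steps.

As in~\cite{KCG,SS}, a binary stack $\beta_1\beta_2\dots$ can be kept in a readable
register $\xi=\sum_i2\beta_i3^{-i}$, whose bit is $\beta_1$. Pushing $\beta$ gives
$(\xi+2\beta)/3$ and popping gives $3\xi-2\beta_1$, so a stack is never cut off. Two
stacks make a tape. Hence register machines simulate multitape Turing machines with
constant slowdown.

\begin{lemma}\label{lem:machine}
For every register machine there are integers $L\geq1$ and $t_0\geq0$, and an SSG
with states $s^+$ and $s^-$, such that the sign of $v_t(s^+)-v_t(s^-)$ is $w_j$ for
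$t=t_0+Lj$, $j\geq0$, and is $0$ for all other $t$. The SSG can be chosen without max
states, or without min states. In the second case the following also holds. If the
trace of the first $H$ steps has period $p$, then some schedule $(d_t)$ of period $Lp$
has only $t$-optimal arcs in $d_t$, for all $t\leq LH$.
\end{lemma}
\begin{proof}
Encode a configuration by the constant $1$, an indicator for each control state, and
the registers. We perform a step in four layers. Each layer is a linear map followed
by $\pos{\cdot}$ in every coordinate. The first three layers copy their input, which
is nonnegative, and append the following coordinates.
\begin{enumerate}
\item For each readable register, $\pos{3\xi-1}$ and $\pos{3\xi-2}$. Their difference
is the bit of $\xi$.
\item For each case $\kappa$, its indicator $I_\kappa=\pos{\Sigma_\kappa-r}$. Here $r$
is the number of readable registers, and $\Sigma_\kappa$ is the sum of the indicators
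of the $r+1$ conditions that define $\kappa$.
\item For each $\kappa$ and $\xi$, the number $\pos{F_{\kappa,\xi}-K(1-I_\kappa)}$,
where the integer $K$ bounds all the functions $F_{\kappa,\xi}$ on the unit cube. This
is the new content of $\xi$ if $\kappa$ is the current case, and is $0$ otherwise.
\end{enumerate}
The fourth layer forms the next configuration. Each of its coordinates is a sum of
coordinates already computed.

Build a network with four blocks of rectified coordinates, in which the layers map
each block to the next one cyclically. The vector $b$ holds the initial configuration
in the first block and is $0$ elsewhere. Then the first block of $\Phi(z_{4j})$ is the
configuration after $j$ steps, and at every index only one block is nonzero. Add an
unrectified coordinate $o$. It receives, from the first block, the sum of the
indicators of the control states labelled $+$ minus the sum of those labelled $-$. So
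$z_{4j+1}(o)$ has sign $w_j$, and this coordinate is $0$ at all other indices.
Lemma~\ref{lem:network} gives the first claim with $s^\pm=o^\pm$, $L=4\lambda$ and
$t_0=2\lambda$.

Now take the max version. At $i^+$, the arc to $r_i^+$ is optimal when the argument of
the corresponding $\pos{\cdot}$ is at least $0$, and the other arc is optimal when it
is at most $0$. For copied coordinates and for the first block the argument is never
negative, so we always select $r_i^+$. For a coordinate appended in layer
$k\in\{1,2,3\}$, the arcs are tied except at the times $t=L(j-1)+(k+1)\lambda$ with
$j\geq1$. Such a time lies in $(L(j-1),Lj]$ and belongs to step $j$ of the machine. In
layers 1 and 2, the case of that step determines an optimal arc. In layer 3 the
argument is at most $0$ unless $\kappa$ is the current case, and then it is negative
exactly when $\xi$ is cut off. So the trace of step $j$ determines an optimal arc, and
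the second claim follows.
\end{proof}

\section{Two MDPs that limit the lower bound}\label{sec:mdp}

We first show that Theorem~\ref{thm:gap} needs its assumption on the start state. The
example is a stopping problem. Player~1 gains by stopping when an irrational rotation
is close to its starting point, but each round of waiting doubles his cost. So it pays
to wait for at most logarithmically many rounds.

\smallskip\noindent{\em An MDP with logarithmic memory.}
Let $\omega=(3+4\sqrt{-1})/5$, and put
\[
\psi_j=1+j|\omega^j-1|^2=1+2j-2j\operatorname{Re}\omega^j,\qquad
c_0=1,\qquad c_j=\min(\psi_j,2c_{j-1}).
\]
Then $1\leq c_j\leq\psi_j\leq4j+1$. Take a network with seven coordinates. The first
six are not rectified, and at index $j$ they hold
\[
1,\quad j,\quad \operatorname{Re}\omega^j,\quad \operatorname{Im}\omega^j,\quad
j\operatorname{Re}\omega^j,\quad j\operatorname{Im}\omega^j .
\]
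These evolve by a rational linear map, and $\psi_{j+1}-2\psi_j$ is a rational linear
form in them. The seventh coordinate is rectified, with $z_0(7)=0$ and
$z_{j+1}(7)=2\pos{z_j(7)}+\psi_{j+1}-2\psi_j$. By induction,
\begin{equation}\label{eq:stop}
\pos{z_j(7)}=\psi_j-c_j\qquad\text{and}\qquad z_{j+1}(7)=\psi_{j+1}-2c_j .
\end{equation}
Let $G_1$ be the max version of the game of this network, started at its only max
state $7^+$. We call the arc to $r_7^+$ \emph{continue} and the arc to $r_7^-$
\emph{stop}. All arcs into $7^+$ come from the tree of $r_7^+$. So after stopping the
pebble never returns to $7^+$. After continuing it returns in exactly $\lambda$ moves
with positive probability, and otherwise never.

\begin{lemma}\label{lem:rotation}
For every integer $g\geq1$ there is an integer $u$ with $5\leq u\leq(8\cdot50^g)^3$
such that $\psi_{u+i}>2c_{u+i-1}$ for $1\leq i\leq g$.
\end{lemma}
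\begin{proof}
Let $K=8\cdot50^g$. By the pigeonhole principle, $|\omega^k-1|\leq2\pi/K^2$ for some
$1\leq k\leq K^2$. Let $u=Kk$. Then $K\leq u\leq K^3$ and $|\omega^u-1|\leq7/K$, so
\[
\psi_u\leq1+49u/K^2\leq2u/K .
\]
The minimal polynomial of $\omega$ is $z^2-\frac65z+1$, so $\omega$ is not a root of
unity. Hence $5^i(\omega^i-1)$ is a nonzero Gaussian integer for $i\geq1$, and
$|\omega^i-1|\geq5^{-i}$. For $1\leq i\leq g$ we get
$|\omega^{u+i}-1|\geq5^{-g}-7/K\geq5^{-g}/2$. Therefore
\[
\psi_{u+i}>\frac{u}{4\cdot25^g}=2^g\cdot\frac{2u}{K}\geq2^ic_u\geq2c_{u+i-1}.
\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:log}
For the MDP $G_1$, both $M^*_{G_1}(T)$ and $C^*_{G_1}(T)$ are $\Theta(\log T)$. Both
$M^\epsilon_{G_1}$ and $C^\epsilon_{G_1}$ are $\Theta(\log\log\epsilon^{-1})$.
\end{theorem}
\begin{proof}
Say that a visit to $7^+$ has \emph{index} $j$ if $\lambda(j+1)$ moves remain. By
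Lemma~\ref{lem:network} and~\eqref{eq:stop}, at index $j\geq1$ continuing is optimal if
and only if $\psi_j\geq2c_{j-1}$, and stopping is optimal if and only if
$\psi_j\leq2c_{j-1}$. At index $0$, and at visits without an index, the arcs are tied.

For the upper bound we may thus assume that $T=\lambda(j+1)$. Let $g\geq0$ be least
such that stopping is optimal at index $j-g$. Then $c_j=2^gc_{j-g}$, so $2^g\leq4j+1$.
It is optimal to continue $g$ times and then stop. This takes a counter with
$\lambda g+1=O(\log T)$ memory states.

For the lower bound, let $g\geq1$, take $u$ from Lemma~\ref{lem:rotation}, and let
$T=\lambda(u+g+1)=2^{O(g)}$. Suppose that an optimal strategy has at most $g$ memory
states. Fix a cycle of $\lambda$ moves through $7^+$, and consider the history that
repeats it. The memories at the successive visits to $7^+$ are the iterates of one
map, so they all occur among the first $g$ visits. These visits have indices
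$u+g,\dots,u+1$, where the strategy must continue. Hence it continues at every visit of
this history. Continuing is then optimal at the indices $1,\dots,5$, which gives
$c_5=32$. This contradicts $c_5\leq21$. So $M_{G_1}(T)>g$, and as $g$ was arbitrary,
$M_{G_1}^*(T)=\Omega(\log T)$. The second claim follows from Lemma~\ref{lem:eps}.
\end{proof}

We next show that the bound of Theorem~\ref{thm:gap} need not hold for all large $T$,
even for $M^*_G$. We use a machine that counts in a number system with rapidly growing
radices. Its trace reveals whether a digit overflows, but nothing else about the digit.

\smallskip\noindent{\em A returning MDP with oscillating memory.}
Let $N_0=0$ and $N_i=4^{N_{i-1}+1}$. Let $\eta_i=2^{-N_i}$ and
$\rho_i=2^{N_i-N_{i-1}-2}$, so that $\rho_i\eta_i=\eta_{i-1}/4$. The machine keeps
digits $0\leq\delta_i<\rho_i$, of which finitely many are nonzero, in a register
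$X=\sum_{i\geq1}\delta_i\eta_i$. Downward induction on $i$ gives
$\sum_{k>i}\delta_k\eta_k<\eta_i/4$. The machine has three more unreadable registers
$E$, $E'$ and $Y$, a readable register $Z$, and some stacks. The register $X$ is not
readable.

The machine repeats the following \emph{increment} forever. An increment begins in the
initial control state, with all registers other than $X$ equal to $0$. It sets $E$ to
$1$ and then runs stages $i=1,2,\dots$ as follows.
\begin{itemize}
\item Compute $N_i$ in unary on the stacks. Copy $E$ to $E'$, and halve $E$ exactly
$N_i-N_{i-1}$ times. Now $E=\eta_i$ and $E'/4=\rho_i\eta_i$.
\item Set $Y$ to $\pos{X-E'/4+7E/4}$, double it $N_i$ times, and copy it to $Z$. Read
the bit of $Z$, and set $Y$ and $Z$ to $0$.
\item If the bit was $1$, set $X$ to $X-E'/4+E$ and go to the next stage. Otherwise add
$E$ to $X$, clear the other registers, and end the increment.
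\end{itemize}
The initial control state is used only to begin an increment. It has label $+$, and all
other control states have label $-$. Take the SSG without min states that
Lemma~\ref{lem:machine} gives for this machine. Add a max state $x$ with successors
$s^+$ and $s^-$, and a coin toss start state $\start$ with successors $\start$ and $x$.
The result is a $1$-returning MDP $G_2$.

\begin{theorem}\label{thm:osc}
For the $1$-returning MDP $G_2$, the function $M_{G_2}$ is unbounded, but
$C^*_{G_2}(T)=O(\log T)$ along an infinite sequence of horizons $T$.
\end{theorem}
\begin{proof}
Suppose that $\delta_1,\dots,\delta_{i-1}$ are $0$ when stage $i$ begins. Then
$\delta_i\eta_i\leq X<(\delta_i+\frac14)\eta_i$. If $\delta_i\leq\rho_i-2$, then
$X-E'/4+7E/4$ is negative. So $Y$ is cut off, the bit is $0$, and $\delta_i$ is
increased by $1$. If $\delta_i=\rho_i-1$, then this number lies in
$[\frac34\eta_i,\eta_i)$. So the bit is $1$, and $\delta_i$ is set to $0$. No other
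operation cuts off a register. Thus an increment adds $1$ in the mixed radix system, and
its trace depends only on its last stage $i$. Its length is $\Theta(N_i)$.

Let $P_i=\rho_1\cdots\rho_i\leq2^{N_i}$. The last stage of the $k$th increment is the
least $i$ with $P_i\nmid k$. For $k<P_i$ this depends only on $k\bmod P_{i-1}$. So the
trace begins with $\rho_i-1$ copies of the trace of the first $P_{i-1}$ increments,
whose length is
\[
p_i=O(P_{i-1}N_{i-1}+N_i)=O(N_i).
\]
By Lemma~\ref{lem:machine}, a schedule of period $Lp_i$ selects $t$-optimal arcs for all
$t\leq\rho_i-1$. This extends to $x$, because $w_j$ is determined by the case of step
$j+1$. Hence $C^*_{G_2}(\rho_i-1)=O(N_i)=O(\log\rho_i)$.

Suppose now that $M_{G_2}(T)\leq m$ for all $T$. Consider an optimal strategy with $m$
memory states. Its memory after the history $\start^i$ is periodic in $i$ for $i\geq m$,
with some period $p\leq m$. Let $t$ be the number of moves left after the choice at $x$.
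Then this choice has period $p$ on the range $0\leq t\leq T-m-1$. It is $s^+$ for
$t=t_0$, as $w_0=+$. So $w_{jp}=+$ whenever $t_0+Ljp\leq T-m-1$. Some $p$ occurs for
infinitely many $T$, and then $w_{jp}=+$ for all $j$. This is impossible, because the
increments have unbounded length.
\end{proof}

\section{Games with prescribed growth of memory}\label{sec:games}

In an MDP, Player~1 must himself make the choices that carry out a simulated
computation, and he needs memory to do so. In a game these choices can all be given to
Player~2. We use this to prescribe $M_G$. A second part of the game lets Player~1 learn
the right move by watching his opponent. A counter cannot do this, which allows us to
prescribe $C_G$ separately.

Call a function $f$ from the positive integers to the positive integers
\emph{admissible} if it is nondecreasing, $f(t)\leq t$, and a multitape Turing machine
computes $k_i=\lfloor\log f(2^i)\rfloor$ from $i$ in time $O(2^i)$. For such an $f$,
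define a word $W$ by $W_0=+$ and, for $2^i\leq j<2^{i+1}$,
\[
W_j=\begin{cases}0&\text{if $2^{k_i}$ divides $j$,}\\ -&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:word}
Let $f$ be admissible. There are integers $L_f\geq1$ and $t_f\geq0$, and an SSG
$\Gamma_f$ without max states, with states $s_f^+$ and $s_f^-$, such that the sign of
$v_t(s_f^+)-v_t(s_f^-)$ is $W_j$ for $t=t_f+L_fj$, $j\geq0$, and is $0$ for all other
$t$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:machine} it suffices to find a machine and a constant $c$ such that the
output is $W_j$ after $cj$ steps and is $0$ at all other times. We use the usual buffering
argument (compare~\cite{FMR}). Let $B_i$ be the block $W_{2^i}\dots W_{2^{i+1}-1}$. As
$k_i\leq i$, it consists of $2^{i-k_i}$ copies of one word of length $2^{k_i}$. So it can
be written on a stack, above an end marker and with its first letter on top, in $O(2^i)$
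steps.

The machine has $W_0$ and $B_0$ built in, and works in rounds. In each round it outputs one
letter of the current block $B_i$. It also performs a fixed number of steps of the
computation that writes $B_{i+1}$ on a spare stack, unless that computation has finished.
If the fixed number is large enough, $B_{i+1}$ is ready when the $2^i$ letters of $B_i$ have
been used, and the two stacks change roles. Rounds have bounded length, so they can be
padded to a common length $c$.
\end{proof}

Say that a choice of $s\in\{s_f^+,s_f^-\}$ is \emph{correct at $t$} if it maximizes
$v_t(s)$. We now bound the period of correct choices from both sides.

\begin{lemma}\label{lem:period}
Let $f$ be admissible, and write $L=L_f$.
\begin{itemize}
\item[(a)] Let $T\geq1$ and $k=k_{\lfloor\log T\rfloor}$, so that $2^k\leq f(T)$. Choosing
$s_f^+$ exactly when $t\equiv t_f\pmod{L2^k}$ is correct at all $t\leq T$.
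\item[(b)] Let $T$ be sufficiently large. Suppose that a sequence of choices, one for each
$0\leq t\leq T-m-4$, is correct and has a period $p\leq m$. Then
$m\geq\frac12f(\lfloor T/(8L)\rfloor)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) The choice $s_f^+$ is forced only at $t=t_f$, and there it is made. The choice $s_f^-$
is forced only at times $t=t_f+Lj$ with $W_j=-$. Here $j\leq T$, so $j$ is not divisible by
$2^{k_i}$ for some $k_i\leq k$. Then it is not divisible by $2^k$, and $s_f^-$ is chosen.

(b) If $m>T/(16L)$, the claim follows from $f(t)\leq t$. Otherwise, let $j$ be an odd
multiple of $p$ with $T/(4L)\leq j\leq T/(4L)+2p$. For large $T$,
\[
t_f+Lj\leq t_f+3T/8\leq T-m-4 .
\]
The choice at $t_f$ is $s_f^+$, so by periodicity the choice at $t_f+Lj$ is also $s_f^+$.
Hence $W_j=0$, that is, $2^{k_i}$ divides $j$ for $i=\lfloor\log j\rfloor$. Since $j/p$ is
odd, $2^{k_i}$ divides $p$. Finally $2^i>j/2\geq T/(8L)$, and so
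\[
m\geq p\geq2^{k_i}>\tfrac12f(2^i)\geq\tfrac12f(\lfloor T/(8L)\rfloor).\qedhere
\]
\end{proof}

\begin{figure}
\centering
\begin{tikzpicture}[->,>=stealth',shorten >=1pt,semithick,
 coin/.style={circle,draw,minimum size=9mm,inner sep=1pt},
 maxs/.style={draw,regular polygon,regular polygon sides=3,minimum size=13mm,inner sep=0pt},
 mins/.style={maxs,shape border rotate=180},
 box/.style={draw,minimum size=8mm}]
\node[coin] (st) at (0,2.2) {$\start$};
\node[coin] (sp) at (2,2.2) {split};
\node[maxs] (xf) at (6.6,3.6) {$x_f$};
\node[box] (fp) at (9,4.2) {$s_f^+$};
\node[box] (fm) at (9,3) {$s_f^-$};
\node[mins] (y) at (2.6,0) {$y$};
\node[coin] (yp) at (4.5,1) {$y^+$};
\node[coin] (ym) at (4.5,-1) {$y^-$};
\node[maxs] (xg) at (6.6,0) {$x_g$};
\node[coin] (qm) at (6.6,1.7) {$q^-$};
\node[coin] (qp) at (6.6,-1.7) {$q^+$};
\node[box] (gm) at (9,1) {$s_g^-$};
\node[box] (gp) at (9,-1) {$s_g^+$};
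\path (st) edge[loop above] (st) (st) edge (sp)
 (sp) edge (xf) (sp) edge (y)
 (xf) edge (fp) (xf) edge (fm)
 (y) edge (yp) (y) edge (ym)
 (yp) edge (xg) (yp) edge (qm)
 (ym) edge (xg) (ym) edge (qp)
 (xg) edge (gm) (xg) edge (gp)
 (qm) edge[bend left=12] (gm) (qm) edge[bend right=12] (gm)
 (qp) edge[bend left=12] (gp) (qp) edge[bend right=12] (gp);
\end{tikzpicture}
\caption{The game $G(f,g)$. Player~1 moves at $x_f$ and $x_g$, Player~2 moves at $y$, and
coins are tossed at the circles. The squares are the entrances to $\Gamma_f$ and
$\Gamma_g$, where Player~1 has no choices.}
\label{fig:game}
\end{figure}

\smallskip\noindent{\em The game $G(f,g)$.}
Let $f\leq g$ be admissible. Take copies of $\Gamma_f$ and $\Gamma_g$ that share only
$\bot$, and add the following states (see Figure~\ref{fig:game}).
\begin{itemize}
\item The start state $\start$ is a coin toss state with successors $\start$ and split.
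\item The coin toss state split has successors $x_f$ and $y$.
\item The max state $x_f$ has successors $s_f^+$ and $s_f^-$. The max state $x_g$ has
successors $s_g^+$ and $s_g^-$.
\item The min state $y$ has successors $y^+$ and $y^-$.
\item The coin toss state $y^+$ has successors $x_g$ and $q^-$. The coin toss state $y^-$ has
successors $x_g$ and $q^+$.
\item The state $q^+$ waits for $s_g^+$, and the state $q^-$ waits for $s_g^-$.
\end{itemize}
This game is $1$-returning, and Player~1 makes at most one choice in each play.

\begin{theorem}\label{thm:games}{\em (Prescribed growth)}
Let $f\leq g$ be admissible and let $G=G(f,g)$. There is a constant $c$ such that, for all
sufficiently large $T$,
\[
\tfrac12f(\lfloor T/c\rfloor)\leq M_G(T)\leq cf(T),\qquad
\tfrac12g(\lfloor T/c\rfloor)\leq C_G(T)\leq cg(T).
\]
If also $f(2t)=O(f(t))$ and $g(2t)=O(g(t))$, then $M_G=\Theta(f)$ and $C_G=\Theta(g)$, and
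moreover $M_G^\epsilon=\Theta(f(\lceil\log\epsilon^{-1}\rceil))$ and
$C_G^\epsilon=\Theta(g(\lceil\log\epsilon^{-1}\rceil))$.
\end{theorem}
\begin{proof}
No player moves before the pebble reaches $x_f$ or $y$. So a strategy is optimal if and only
if it guarantees the value of the remaining game after every history
$\start^i\,\mathrm{split}\,x_f$ and $\start^i\,\mathrm{split}\,y$, $i\geq1$, that fits in the
horizon. After the first kind of history, this means that its choice is correct at $t=T-i-2$.

For the second kind of history, let $t=T-i-4$. Suppose that at $x_g$ the strategy moves to
$s$ after $y^+$, and to $s'$ after $y^-$. It then guarantees
\[
\tfrac12\min\bigl(v_t(s)+v_t(s_g^-),\ v_t(s')+v_t(s_g^+)\bigr).
\]
This is largest when both choices are correct at $t$, and then it equals
$\frac12(v_t(s_g^+)+v_t(s_g^-))$. The choices $s=s_g^+$ and $s'=s_g^-$ give the same number.
So it is always optimal to copy the sign that Player~2 picked. A counter-based strategy,
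however, has $s=s'$. It attains the value if and only if this choice is correct at $t$.

For the upper bound on $M_G$, use the counter of Lemma~\ref{lem:period}(a) at $x_f$, and one
more bit to copy Player~2 at $x_g$. This gives $M_G(T)\leq2L_ff(T)$. For the upper bound on
$C_G$, use Lemma~\ref{lem:period}(a) at both max states. The two moduli are $L_f2^k$ and
$L_g2^{k'}$, where $2^k\leq2^{k'}\leq g(T)$. One counter modulo $L_fL_g2^{k'}$ serves for
both, so $C_G(T)\leq L_fL_gg(T)$.

For the lower bounds, take an optimal strategy with $m$ memory states. Its memories after the
histories $\start^i$ are the iterates of one map. So they are periodic for $i\geq m$, with some
period $p\leq m$. Its choices at $x_f$ are therefore correct and have period $p$ on the range
$0\leq t\leq T-m-4$. Lemma~\ref{lem:period}(b) gives
$m\geq\frac12f(\lfloor T/(8L_f)\rfloor)$. If the strategy is counter-based, the same argument
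applies at $x_g$ and gives $m\geq\frac12g(\lfloor T/(8L_g)\rfloor)$. Thus $c=8L_fL_g$ works.
The last sentence of the theorem follows from these bounds and Lemma~\ref{lem:eps}.
\end{proof}

For example, there are fixed games whose memory requirements are $\Theta(\sqrt T)$,
$\Theta(\log\log T)$ and $\Theta(\log^*T)$. Taking $f(t)=1$ and $g(t)=t$ gives a game in which
$M_G$ is bounded and $C_G$ is linear. So neither Theorem~\ref{thm:poly} nor
Theorem~\ref{thm:gap} extends to SSGs.

Finally, we determine all growth exponents. A real number is \emph{limit-computable} if it is
the limit of a computable sequence of rationals.

\begin{theorem}\label{thm:exp}{\em (Exponents)}
Let $\alpha$ and $\beta$ be real numbers. There is an SSG $G$ with $M_G(T)=T^{\alpha+o(1)}$ and
$C_G(T)=T^{\beta+o(1)}$ if and only if $\alpha$ and $\beta$ are limit-computable and
$0\leq\alpha\leq\beta\leq1$.
\end{theorem}
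\begin{proof}
Suppose that $G$ exists. The inequalities follow from $1\leq M_G(T)\leq C_G(T)\leq T$. Both
$M_G(T)$ and $C_G(T)$ can be computed by exhaustive search. Rational approximations of
$\log M_G(T)/\log T$ to within $1/T$ form a computable sequence with limit $\alpha$. The same
argument applies to $\beta$.

Conversely, take a program that lists rationals converging to $\alpha$. Let $\alpha_i$ be the
last one that it completes within $i$ steps, moved to the nearest point of $[0,1]$, and let
$\alpha_i=0$ if there is none. Then $\alpha_i\to\alpha$. Define $\beta_i$ in the same way, and
put
\[
k_i=\max_{j\leq i}\lfloor j\alpha_j\rfloor,\qquad
k'_i=\max_{j\leq i}\lfloor j\max(\alpha_j,\beta_j)\rfloor .
\]
These sequences are nondecreasing and computable in time polynomial in $i$. They satisfy
$k_i\leq k_i'\leq i$, $k_i/i\to\alpha$ and $k_i'/i\to\beta$. For $2^i\leq t<2^{i+1}$, let
$f(t)=2^{k_i}$ and $g(t)=2^{k'_i}$. Then $f\leq g$ are admissible, $f(t)=t^{\alpha+o(1)}$ and
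$g(t)=t^{\beta+o(1)}$. By Theorem~\ref{thm:games}, the game $G(f,g)$ has the required
exponents.
\end{proof}

\section{Conclusion}

For a returning MDP, the known upper bounds of $T$ and $O(\log\epsilon^{-1})$ memory states can
be improved to $o(T)$ and $o(\log\epsilon^{-1})$ only if bounded memory already suffices. For
SSGs, every efficiently computable and regularly growing rate in between occurs. MDPs with an
arbitrary start state remain to be classified. Theorem~\ref{thm:log} gives one intermediate
rate for them, but it comes from Diophantine approximation rather than from a simulated machine.
We expect that they realize fewer rates than games do.

\begin{conjecture}
There is a limit-computable $\alpha\in(0,1)$ such that no MDP $G$ satisfies
$M^*_G(T)=T^{\alpha+o(1)}$.
\end{conjecture}

\end{document}
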